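# A Short Proof of the Universal Approximation Theorem for Tessarine-Valued Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Carniello, Vital, and Valle proved that single hidden layer tessarine-valued networks with a split activation function approximate every continuous tessarine-valued function on a compact set. They assume that the activation is continuous, is discriminatory, and tends to zero at $-\infty$. We derive their theorem in a few lines from the definition of a discriminatory function. The proof rests on an exact cancellation: two neurons with the same weights and real biases have a real-valued difference. No bias is sent to infinity and no error is estimated, so the assumption at $-\infty$ is not needed.*

## 1. Introduction

A multilayer perceptron (MLP) with one hidden layer and a continuous discriminatory activation function can approximate any continuous real-valued function on a compact set [Cybenko 1989]. Counterparts of this result are known for networks based on quaternions [Arena et al. 1997] and on Clifford algebras [Buchholz and Sommer 2001]. These networks use split activations, which apply a real function to each component of a hypercomplex number. The components of such a neuron share their weights, so fitting one component of the target produces unwanted outputs in the others.

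The tessarine case is Theorem 2 of [Carniello et al. 2021]. Its proof applies Cybenko's theorem to each component of the target and converts the real weights into tessarine weights through a representation lemma. It then suppresses the unwanted outputs by sending three components of every bias to $-\infty$, and adds up the resulting errors. The suppression step requires the activation to vanish at $-\infty$.

The theorem was later extended to all non-degenerate algebras [Valle et al. 2024]. That extension also uses a representation lemma and the real-valued theorem, and it assumes that the activation vanishes at $-\infty$ or at $+\infty$. The streamlined tensorial proof in [Niemczynowicz and Kycia 2024] likewise goes through a representation lemma and the real-valued theorem.

In this paper, the unwanted outputs are removed exactly, by subtracting a second neuron whose bias differs by a real number. We then show that these differences already span a dense subspace, by placing two disjoint copies of the domain in the unit cube. The proof uses neither Cybenko's theorem nor the representation lemma. Its only outside ingredient is the Hahn–Banach and Riesz density criterion, on which Cybenko's theorem itself rests.

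The use of that criterion for neural networks is due to Cybenko, and Arena et al. and Buchholz and Sommer carried it over to hypercomplex networks. Differences of shifted activations are also classical in the real-valued theory, where they turn a sigmoid into an integrable function [Funahashi 1989]. To our knowledge, they have not been used before to decouple the components of a split activation.

Sections 2 and 3 fix the notation and recall the density criterion. Section 4 contains the proof, followed by a variant for other algebras. Section 5 gives an example, and Section 6 concludes.

## 2. The Algebra of Tessarines

The tessarines form the commutative and associative real algebra $\mathbb{T}$ of the numbers $t=t_0+t_1\boldsymbol{i}+t_2\boldsymbol{j}+t_3\boldsymbol{k}$, with $t_0,\dots,t_3\in\mathbb{R}$ and

$$\boldsymbol{i}^2=\boldsymbol{k}^2=-1,\qquad \boldsymbol{j}^2=1,\qquad \boldsymbol{ij}=\boldsymbol{k},\qquad \boldsymbol{jk}=\boldsymbol{i},\qquad \boldsymbol{ki}=-\boldsymbol{j}.$$

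We write $R(t)=t_0$ for the real part of $t$ and $|t|$ for the Euclidean norm of $(t_0,t_1,t_2,t_3)$. The multiplication rules give

$$R(yt)=y_0t_0-y_1t_1+y_2t_2-y_3t_3. \tag{1}$$

For $\boldsymbol{y},\boldsymbol{t}\in\mathbb{T}^n$, the tessarine $\boldsymbol{y}^T\cdot\boldsymbol{t}$ is the sum of the products of corresponding entries. We identify $\mathbb{T}^n$ with $\mathbb{R}^{4n}$ and denote the Euclidean inner product by $\langle\cdot,\cdot\rangle$. Let $\bar{\boldsymbol{w}}$ be obtained from $\boldsymbol{w}\in\mathbb{T}^n$ by changing the signs of the $\boldsymbol{i}$ and $\boldsymbol{k}$ components of every entry. Summing (1) over the entries yields

$$R(\bar{\boldsymbol{w}}^T\cdot\boldsymbol{t})=\langle\boldsymbol{w},\boldsymbol{t}\rangle. \tag{2}$$

## 3. Background on Approximation Theory

Throughout, *measure* means finite signed Borel measure. The spaces $\mathcal{C}(K,\mathbb{R})$ and $\mathcal{C}(K,\mathbb{T})$ of continuous functions on a compact set $K$ carry the uniform norm.

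**Definition 1** ([Cybenko 1989])**.** *A continuous function $\phi:\mathbb{R}\to\mathbb{R}$ is discriminatory if $\nu=0$ is the only measure on the cube $[0,1]^d$ satisfying*

$$\int\phi(\langle\boldsymbol{w},\boldsymbol{x}\rangle+\theta)\,d\nu(\boldsymbol{x})=0,\qquad\forall\boldsymbol{w}\in\mathbb{R}^d,\ \forall\theta\in\mathbb{R}.$$

As in [Carniello et al. 2021], the definition is applied in the real dimension of the input, which is $d=4n$.

The following criterion is the standard combination of the Hahn–Banach and Riesz representation theorems [Rudin 1987, Theorems 5.19 and 6.19].

**Theorem 1** (Density criterion)**.** *Let $K\subseteq\mathbb{R}^d$ be compact and let $V$ be a linear subspace of $\mathcal{C}(K,\mathbb{R})$. If $\mu=0$ is the only measure on $K$ such that $\int_K g\,d\mu=0$ for all $g\in V$, then $V$ is dense in $\mathcal{C}(K,\mathbb{R})$.*

## 4. Universal Approximation by Tessarine-Valued Neural Networks

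The split function associated with $\phi:\mathbb{R}\to\mathbb{R}$ is

$$\phi_{\mathbb{T}}(t)=\phi(t_0)+\phi(t_1)\boldsymbol{i}+\phi(t_2)\boldsymbol{j}+\phi(t_3)\boldsymbol{k}.$$

Let $\mathcal{H}_{\mathbb{T}}$ be the class of all networks

$$\mathcal{N}(\boldsymbol{t})=\sum_{l=1}^{M}\alpha_l\,\phi_{\mathbb{T}}(\boldsymbol{y}_l^T\cdot\boldsymbol{t}+\theta_l),\qquad M\ge1,\quad \alpha_l,\theta_l\in\mathbb{T},\quad\boldsymbol{y}_l\in\mathbb{T}^n. \tag{3}$$

The next statement is Theorem 2 of [Carniello et al. 2021] without the hypothesis $\lim_{\lambda\to-\infty}\phi(\lambda)=0$.

**Theorem 2.** *Let $\phi:\mathbb{R}\to\mathbb{R}$ be continuous and discriminatory, and let $K\subseteq\mathbb{T}^n$ be compact. For every $f\in\mathcal{C}(K,\mathbb{T})$ and $\epsilon>0$, some $\mathcal{N}\in\mathcal{H}_{\mathbb{T}}$ satisfies $|f(\boldsymbol{t})-\mathcal{N}(\boldsymbol{t})|<\epsilon$ for all $\boldsymbol{t}\in K$.*

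*Proof.* Regard the networks as functions on $K$, and let $V$ be the real vector space of those that are real-valued. The output weights are arbitrary tessarines, so $\mathcal{H}_{\mathbb{T}}$ contains $V+\boldsymbol{i}V+\boldsymbol{j}V+\boldsymbol{k}V$. It therefore suffices to show that $V$ is dense in $\mathcal{C}(K,\mathbb{R})$.

A real bias does not affect the imaginary parts of a neuron. Hence, by (2), for all $\boldsymbol{w}\in\mathbb{T}^n$ and $a,b\in\mathbb{R}$, the space $V$ contains

$$\phi_{\mathbb{T}}(\bar{\boldsymbol{w}}^T\cdot\boldsymbol{t}+a)-\phi_{\mathbb{T}}(\bar{\boldsymbol{w}}^T\cdot\boldsymbol{t}+b)=\phi(\langle\boldsymbol{w},\boldsymbol{t}\rangle+a)-\phi(\langle\boldsymbol{w},\boldsymbol{t}\rangle+b). \tag{4}$$

Let $\mu$ be a measure on $K$ that annihilates $V$. Since $K$ is bounded, we can choose $r>0$ and $\boldsymbol{p},\boldsymbol{q}\in\mathbb{R}^{4n}$ so that $rK+\boldsymbol{p}$ and $rK+\boldsymbol{q}$ are disjoint subsets of $[0,1]^{4n}$. Let $\nu$ be the image of $\mu$ under $\boldsymbol{t}\mapsto r\boldsymbol{t}+\boldsymbol{p}$ minus its image under $\boldsymbol{t}\mapsto r\boldsymbol{t}+\boldsymbol{q}$. For all $\boldsymbol{w}\in\mathbb{R}^{4n}$ and $\theta\in\mathbb{R}$,

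$$\int\phi(\langle\boldsymbol{w},\boldsymbol{x}\rangle+\theta)\,d\nu(\boldsymbol{x})=\int_K\Big[\phi\big(\langle r\boldsymbol{w},\boldsymbol{t}\rangle+\langle\boldsymbol{w},\boldsymbol{p}\rangle+\theta\big)-\phi\big(\langle r\boldsymbol{w},\boldsymbol{t}\rangle+\langle\boldsymbol{w},\boldsymbol{q}\rangle+\theta\big)\Big]d\mu(\boldsymbol{t})=0,$$

because the bracket has the form (4). As $\phi$ is discriminatory, $\nu=0$. The two copies of $K$ are disjoint, so the restriction of $\nu$ to $rK+\boldsymbol{p}$ is a copy of $\mu$. Thus $\mu=0$, and $V$ is dense by Theorem 1. $\square$

Besides the logistic sigmoid and the ReLU, Theorem 2 covers $\tanh$ and $\sin$. These two functions are discriminatory because they are bounded and nonconstant [Hornik 1991], but they do not tend to zero at either end of the line.

The same cancellation also shortens the proof of the more general theorem of [Valle et al. 2024], in which the approximation property of real-valued networks is the starting point. We record this variant, which is independent of the proof above.

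Let $\mathbb{A}$ be a real algebra with basis $e_1,\dots,e_m$ and coordinate maps $\pi_1,\dots,\pi_m$, and put $\phi_{\mathbb{A}}(t)=\sum_s\phi(\pi_s(t))e_s$. Following Valle et al., call $\mathbb{A}$ *non-degenerate* if each bilinear form $\pi_s(yt)$ has an invertible matrix. The form $\pi_s(\boldsymbol{y}^T\cdot\boldsymbol{t})$ on $\mathbb{A}^n\cong\mathbb{R}^{mn}$ then has an invertible block diagonal matrix. Hence, for each $s$ and $\boldsymbol{w}$, there is a $\boldsymbol{y}$ with $\pi_s(\boldsymbol{y}^T\cdot\boldsymbol{t})=\langle\boldsymbol{w},\boldsymbol{t}\rangle$ for all $\boldsymbol{t}$.

**Proposition 1.** *Let $\mathbb{A}$ be non-degenerate. Suppose that real-valued single hidden layer networks with activation $\phi:\mathbb{R}\to\mathbb{R}$ uniformly approximate every continuous function on every compact subset of $\mathbb{R}^{mn}$. Then networks of the form (3) over $\mathbb{A}$, with real output weights, uniformly approximate every continuous $f:K\to\mathbb{A}$ on every compact $K\subseteq\mathbb{A}^n$.*

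*Proof.* Fix $\epsilon>0$, an index $s$, and a vector $\boldsymbol{h}$ with $K\cap(K+\boldsymbol{h})=\emptyset$. The function equal to $\pi_s\circ f$ on $K$ and to $0$ on $K+\boldsymbol{h}$ is continuous on the union of these sets. Choose a real network $g(\boldsymbol{t})=\sum_l c_l\,\phi(\langle\boldsymbol{w}_l,\boldsymbol{t}\rangle+a_l)$ within $\epsilon$ of it. Then $g(\boldsymbol{t})-g(\boldsymbol{t}+\boldsymbol{h})$ is within $2\epsilon$ of $\pi_s(f(\boldsymbol{t}))$ on $K$.

Take $\boldsymbol{y}_l$ with $\pi_s(\boldsymbol{y}_l^T\cdot\boldsymbol{t})=\langle\boldsymbol{w}_l,\boldsymbol{t}\rangle$, and set $b_l=a_l+\langle\boldsymbol{w}_l,\boldsymbol{h}\rangle$. All components other than the $s$th cancel in the following network:

$$\sum_l c_l\Big[\phi_{\mathbb{A}}(\boldsymbol{y}_l^T\cdot\boldsymbol{t}+a_le_s)-\phi_{\mathbb{A}}(\boldsymbol{y}_l^T\cdot\boldsymbol{t}+b_le_s)\Big]=\big(g(\boldsymbol{t})-g(\boldsymbol{t}+\boldsymbol{h})\big)e_s.$$

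The sum of these networks over $s$ is within $2\epsilon$ of $f$ in every component. $\square$

The hypothesis on $\phi$ holds for every continuous function that is not a polynomial [Leshno et al. 1993]. Universality for this class of split activations is mentioned in [Vieira Neto and Valle 2026] with a reference to [Valle et al. 2024], whose theorem, as stated in the arXiv version, also assumes a zero limit at infinity. For complex-valued networks, a characterization covering non-split activations as well is given in [Voigtlaender 2023].

## 5. Worked Example

Identity (4) produces networks whose error can be computed exactly. Take $K=[0,1]^4\subseteq\mathbb{T}$, $f(t)=R(t)^2$, and $\phi(x)=\max\{0,x\}$. For a positive integer $L$, consider

$$\mathcal{N}_L(t)=\sum_{l=1}^{L}\frac{2l-1}{L^2}\Big[\phi_{\mathbb{T}}(Lt-l+1)-\phi_{\mathbb{T}}(Lt-l)\Big].$$

By (4), the $l$th bracket is a real-valued ramp that rises from $0$ to $1$ as $t_0$ goes from $(l-1)/L$ to $l/L$. Since $1+3+\dots+(2l-1)=l^2$, the network is the piecewise linear interpolant of $t_0^2$ at the points $l/L$. Between consecutive nodes $u$ and $v$, its error is $(t_0-u)(v-t_0)$. Therefore,

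$$\max_{t\in K}|f(t)-\mathcal{N}_L(t)|=\frac{1}{4L^2}.$$

With 100 hidden neurons, the maximum error is $10^{-4}$ in the real part and zero in the three imaginary parts.

## 6. Concluding Remarks

The universal approximation theorem for tessarine-valued networks follows from identity (4) and one application of the density criterion. The identity separates the components exactly, which removes the passage to the limit in the biases, the error estimates, and the hypothesis at $-\infty$. When the cancellation is used to convert a real-valued network, as in Proposition 1, it costs two hypercomplex neurons per real neuron, whereas the limiting argument uses one. This makes no difference to density, but it may matter for sharp bounds on the width.
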